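# Squared Remainders in Oracle Inequalities for Cross-Validated Estimator Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle inequalities of Dudoit and van der Laan compare the cross-validated choice among $K$ arbitrary estimators with the best choice. For $n$ observations and validation sets of size $m$, the best known remainders are of order $\log K/m$ for the quadratic loss and $\sqrt{\log K/m}$ for a general bounded loss. This article constructs selectors that keep these guarantees and, under the same assumptions, satisfy a second inequality. In it the dependence on $m$ is squared, at the price of a term in $n$ and a term measuring the variability of the oracle candidate alone. Nothing is required of the other candidates. We show that ordinary cross-validation does not have this property, whatever the splits. We also show that no estimator can improve the squared remainders, even when one candidate returns the true parameter. For general losses, the method yields a finite sample risk confidence bound and a data-driven choice of the validation set proportion.

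## 1 Introduction

### 1.1 Motivation

Cross-validation is used to choose among estimators about which little is known. Its theory should therefore allow arbitrary candidates. Dudoit and van der Laan (2003) gave such a theory. Their Theorem 1, for the quadratic loss, bounds the excess risk of the selected candidate by $1+2\delta$ times that of an oracle, plus a remainder of order $\log K/(\delta m)$. Here $m=np_n$ is the size of the validation sets. Their Theorem 2, for a general bounded loss, has leading constant one and remainder of order $\log K/\sqrt m$. Hoeffding's inequality sharpens this to $\sqrt{\log K/m}$.

Later work covers unbounded losses, margin conditions and averaged selectors (van der Vaart et al., 2006; Lecué and Mitchell, 2012; Maillard et al., 2021). For the quadratic loss, aggregation on the validation set reduces the leading constant to one (Juditsky et al., 2008; Lecué and Rigollet, 2014; Høgsgaard et al., 2026). For arbitrary candidates, all these remainders are those of a single validation set of size $m$, although every observation is used for validation in some split.

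Cross-validation is more accurate than this for stable estimators (Bousquet and Elisseeff, 2002; Celisse and Guedj, 2016). To use that fact in selection, one needs all candidates to be stable, or needs to know in advance which ones are. A single erratic candidate spoils the ordinary selector (Proposition 1), and stability is hard to test from the learning set (Kim and Barber, 2023). We ask what can be achieved when only the *best* candidate is well behaved and its identity is unknown.

### 1.2 Outline

In that situation, $m$ held-out observations are worth $\min\{n,\ m^2/\log K\}$ validation observations. The table gives the orders of the remainders for a fixed confidence level and leading constant, with $n^c\le K\le e^m$ for some $c>0$.

| Loss | Known remainder | New remainder | Lower bound, all estimators |
|---|---|---|---|
| Quadratic | $\log K/m$ | $(\log K/m)^2+\log K/n+\omega_k(m)$ | $(\log K/m)^2$ |
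| General | $\sqrt{\log K/m}$ | $\log K/m+\eta_k$ | $\log K/m$ |

The index $k$ is that of the candidate used as benchmark. The term $\omega_k(m)$ is the spread of its fits across splits. The term $\eta_k$ measures the sampling fluctuation of its conditional risk and of its own risk estimate, and is of order $\sqrt{\log K/n}$ for a stable estimator. Each selector attains the smaller of the known and the new bound.

Section 2 fixes notation. Section 3 proves the two oracle inequalities and the lower bounds. Section 4 treats performance assessment and the choice of $m$. Section 5 states what remains open.

## 2 Framework for cross-validation within subsamples

### 2.1 Loss functions and risk

Let $X_1,\dots,X_n$ be i.i.d. with distribution $P$ and empirical distribution $P_n$. Write $Pf=\int f\,dP$ and $[n]=\{1,\dots,n\}$. The loss $L(x,\psi)$ is bounded, and we rescale it to lie in $[0,1]$. The risk of $\psi$ is $PL(\cdot,\psi)$. It is minimized by the parameter of interest $\psi_0$, with minimum $\theta$. All quantities below are assumed measurable.

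### 2.2 Cross-validated risk estimation

Fix $1\le m<n$ and $K\ge2$, and let $s=n-m$. Each candidate $k\in[K]$ is an arbitrary symmetric map from $s$ observations to parameter values. Its fit on $(X_i)_{i\in S}$ is denoted by $\psi_{k,S}$. For $T\subseteq[n]$ with $|T|\ge s$, define

$$
L_{k,T}(x)=\binom{|T|}{s}^{-1}\sum_{S\subseteq T,\ |S|=s}L(x,\psi_{k,S}),\qquad
\tilde\theta_k(T)=PL_{k,T},
$$

and, if $|T|>s$,

$$
\hat\theta_k(T)=\frac1{|T|}\sum_{i\in T}L_{k,T\setminus\{i\}}(X_i).
$$

Then $\hat\theta_k\equiv\hat\theta_k([n])$ and $\tilde\theta_k\equiv\tilde\theta_k([n])$ are the *cross-validated risk* and the *conditional risk* of Dudoit and van der Laan, for a uniformly distributed split. Their oracle $\tilde k$ minimizes $\tilde\theta_k$. Both $\hat\theta_k(T)$ and $\tilde\theta_k(T)$ have mean

$$
r_k=E\big[PL(\cdot,\psi_{k,[s]})\big].
$$

Throughout, $\beta\in(0,1)$ is an error probability and

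$$
\ell=\log(4K/\beta),\qquad q=\ell+\log m,\qquad t=\ell+3\log n .
$$

Since risks lie in $[0,1]$, each bound that holds with probability $1-\beta$ gives a bound in expectation with an additional term $\beta$.

## 3 Results for estimator selection

### 3.1 Quadratic loss function

For $1\le b\le m$, define the observed *spread* of candidate $k$ under $b$ deletions,

$$
\omega_k(b)=\max_{|T|=|T'|=n-b}\ \sup_x\,|L_{k,T}(x)-L_{k,T'}(x)|.
$$

For $\delta\in(0,1/2]$, let

$$
\mathrm{pen}_k=\min\left\{\frac{4\ell}{\delta m},\ \ \min_{1\le b\le m}\left[12\,\omega_k(b)+\frac{216\,t^2}{\delta b^2}+\frac{36\,t}{\delta n}\right]\right\}. \tag{1}
$$

**Theorem 1.** *Let $\hat k$ minimize $\hat\theta_k+\mathrm{pen}_k$.*

**Assumptions.** *Suppose that $X=(W,Y)$, that $L(X,\psi)=(Y-\psi(W))^2$, and that $Y$ and all fits take values in $[0,1]$. Let $\psi_0(W)=E[Y\mid W]$.*

**Finite sample result.** *With probability at least $1-\beta$,*

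$$
(1-\delta)(\tilde\theta_{\hat k}-\theta)\le\min_k\left\{(1+\delta)(\tilde\theta_k-\theta)+2\,\mathrm{pen}_k\right\}. \tag{2}
$$

**Asymptotic result.** *If $\beta\to0$, $\delta\to0$ and $\mathrm{pen}_{\tilde k}/(\tilde\theta_{\tilde k}-\theta)\to0$ in probability, then $(\tilde\theta_{\hat k}-\theta)/(\tilde\theta_{\tilde k}-\theta)\to1$ in probability.*

The first entry of (1) gives a deviation form of Theorem 1 of Dudoit and van der Laan. The second entry is the improvement. It rests on the following lemma, which says that a function changing little under every deletion of $b$ observations is rarely overfitted.

**Lemma 1.** *Let $1\le b<n$, $t\ge1$ and $0<\kappa\le1/6$. For each $T\subset[n]$ of size $n-b$, let $\varphi_T$ be a $[-1,1]$-valued function determined by $(X_i)_{i\in T}$, such that*

$$
P\varphi_T+3\kappa P\varphi_T^2\le0. \tag{3}
$$

*Let $u=\min_T\varphi_T$ and $v=\max_T\varphi_T$, pointwise. With probability at least $1-n^2e^{-t}$,*

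$$
P_nu\le3P(v-u)+\frac1\kappa\left(\frac{18t^2}{b^2}+\frac{3t}n\right).
$$

**Proof of Lemma 1.** Fix $\omega>0$ and put $\zeta=3\omega+\kappa^{-1}(18t^2/b^2+2t/n)$. It suffices to show that

$$
\Pr\big(P(v-u)\le\omega,\ P_nu\ge\zeta\big)\le ne^{-t}. \tag{4}
$$

Indeed, the lemma is trivial when $P(v-u)>1$. Otherwise it follows from a union bound over $\omega\in\{1/n,2/n,\dots,1\}$, because $3/n\le t/(\kappa n)$.

We may assume $\zeta\le1$, so that $b\ge10t$. Put $h=\lfloor b/2\rfloor$ and $\lambda=t/h$. Then $\lambda\le3t/b$ and $\lambda+\kappa\le1$.

*A smoothed indicator.* For $A\subseteq[n]$ with $|A|\ge n-h$, let $u_A$ and $v_A$ be the minimum and maximum of $\varphi_T$ over $T\subseteq A$. Call such a set *admissible* if $P(v_A-u_A)\le\omega$. For $B\subseteq[n]$, let

$$
D(B)=t\wedge\min_{A\subseteq B\text{ admissible}}\left[\lambda(n-|A|)+\kappa\Big(n\zeta-\sum_{j\in B}u_A(X_j)\Big)_+\right],
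$$

where an empty minimum is $+\infty$. Put $D=D([n])$ and $D_i=D([n]\setminus\{i\})$. When $D<t$, let $A$ be the first minimizer in a fixed ordering of sets. Define $A_i$ in the same way when $D_i<t$. Neither $D_i$ nor $A_i$ depends on $X_i$.

On the event in (4) we have $D=0$. Its probability is therefore at most

$$
Z=E\big[\mathrm I(D<t)e^{-D}\big].
$$

If $D<t$, then $|A|>n-h$. Hence $A\setminus\{i\}$ is admissible, and $u_{A\setminus\{i\}}\ge u_A$. If $D_i<t$, then $A_i$ competes in the definition of $D$. These two facts give

$$
D_i\le D+\lambda+\kappa\,u_A(X_i)_+\quad\text{if }D<t, \tag{5}
$$

$$
D\le D_i+\kappa\,u_{A_i}(X_i)_-\quad\text{if }D_i<t. \tag{6}
$$

In particular, $D\le D_i+\kappa$ always holds.

*Removing one observation.* When $D_i<t$, let $\varphi=\varphi_T$ for the first $T\subseteq A_i$, and put

$$
F_i=\varphi+3\kappa\varphi^2+2(v_{A_i}-u_{A_i})+\lambda^2/\kappa .
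$$

This function does not depend on $X_i$. It satisfies $F_i\ge-1$ and, by (3), $PF_i\le\rho\equiv2\omega+\lambda^2/\kappa$. We claim that

$$
\mathrm I(D<t)\,e^{-D}u_A(X_i)\le\mathrm I(D_i<t)\,e^{-D_i}F_i(X_i)+e^{1-t}. \tag{7}
$$

Suppose first that $D<t$ and $D_i<t$. Write $u'=u_{A_i}(X_i)$ and $v'=v_{A_i}(X_i)$. Since $|A\cap A_i|\ge n-b$, the two sets contain a common $T$, so that $u_A(X_i)\le v'$.

If $v'\ge0$, then (5) and the inequality $e^y\le1+2y$ on $[0,1]$ give

$$
e^{-D}v'\le e^{-D_i}(v'+2\lambda v'+2\kappa v'^2)\le e^{-D_i}(v'+3\kappa v'^2+\lambda^2/\kappa).
$$

If $v'<0$, then (6) gives

$$
e^{-D}v'\le e^{-D_i}v'(1-\kappa|u'|)\le e^{-D_i}(v'+\kappa u'^2).
$$

Now $v'\le\varphi(X_i)+(v'-u')$, and both $u'^2$ and $v'^2$ are at most $\varphi(X_i)^2+2(v'-u')$. As $6\kappa\le1$, (7) follows in this case.

If exactly one of $D$ and $D_i$ is below $t$, then it is at least $t-1$, by (5) or (6). Then (7) holds because $u_A\le1$ and $F_i\ge-1$. If neither is below $t$, (7) is trivial.

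*Conclusion.* Take expectations in (7) and average over $i$. On $\{D<t\}$ we have $P_nu_A\ge\zeta-t/(\kappa n)$. Also $Ee^{-D_i}\le e^\kappa(Z+e^{-t})$. Thus

$$
\Big(\zeta-\frac t{\kappa n}\Big)Z\le e^\kappa\rho\,(Z+e^{-t})+e^{1-t}.
$$

Since $e^\kappa\le3/2$, we have $e^\kappa\rho\le\zeta-2t/(\kappa n)\le1$. Hence $Zt/(\kappa n)\le(1+e)e^{-t}$. As $t/\kappa\ge6$, this proves (4). □

**Proof of Theorem 1.** Fix $k$, $b$ and a sign. For $|T|=n-b$, let

$$
e_T=L_{k,T}-L(\cdot,\psi_0),\qquad \mu_T=Pe_T,\qquad \varphi_T=\tfrac13\big[\pm(e_T-\mu_T)-\delta\mu_T\big].
$$

The excess loss of a single fit $\psi$ is $(\psi-\psi_0)(\psi+\psi_0-2Y)$. Its mean is $P(\psi-\psi_0)^2$, and its second moment is at most four times this mean. By Jensen's inequality, $Pe_T^2\le4\mu_T$. Hence $|\varphi_T|\le1$, $P\varphi_T=-\delta\mu_T/3$ and $P\varphi_T^2\le4\mu_T/9$. So (3) holds with $\kappa=\delta/4$. Moreover $v-u\le\omega_k(b)$.

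Let $d_k=\tilde\theta_k-\theta$ and

$$
G_k^\pm=\pm\big(\hat\theta_k-P_nL(\cdot,\psi_0)-d_k\big)-\delta d_k .
$$

For every $b$, $G_k^\pm/3$ is the average of $\varphi_T(X_i)$ over the pairs with $i\notin T$. Thus $G_k^\pm\le3P_nu+3\omega_k(b)$. By Lemma 1, $G_k^\pm$ exceeds the square bracket in (1) with probability at most $n^2e^{-t}$.

Next take $b=m$. Since $e^y\le1+y+y^2$ for $|y|\le1$, (3) gives $Pe^{3\kappa\varphi_T}\le1$. Jensen's inequality over $T$ then yields $E\exp(\kappa mG_k^\pm)\le1$. Hence $\Pr(G_k^\pm>4\ell/(\delta m))\le e^{-\ell}$.

The total error probability is at most $2Ke^{-\ell}+2Kmn^2e^{-t}\le\beta$. Outside the error events, $G_k^\pm\le\mathrm{pen}_k$ for all $k$. Therefore, for every $k$,

$$
\begin{aligned}
(1-\delta)d_{\hat k}&\le\hat\theta_{\hat k}+\mathrm{pen}_{\hat k}-P_nL(\cdot,\psi_0)\\
&\le\hat\theta_k+\mathrm{pen}_k-P_nL(\cdot,\psi_0)\le(1+\delta)d_k+2\,\mathrm{pen}_k .
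\end{aligned}
$$

The asymptotic result follows on taking $k=\tilde k$. □

For example, suppose that replacing one training observation changes the loss function of candidate $k$ by at most $\gamma\in(0,1]$ in supremum norm. Matching the subsets of $T$ and $T'$ through a bijection that fixes $T\cap T'$ shows that $\omega_k(b)\le b\gamma$. With $b=m\wedge\lceil(t^2/\gamma)^{1/3}\rceil$ and $\delta$ fixed,

$$
\mathrm{pen}_k=O\big((t/m)^2+(t\gamma)^{2/3}+t/n\big).
$$

For $\gamma\asymp1/n$, $m\asymp n^{1/3}$ and $K$ polynomial in $n$, the remainder falls from $n^{-1/3}$ to $n^{-2/3}$, up to logarithms.

**Previous results for the quadratic loss function.** Aggregation removes the factors $1\pm\delta$, but keeps the remainder $\log K/m$. The device of measuring how many deletions separate a sample from a stable one comes from differential privacy (Thakurta and Smith, 2013; Linder et al., 2025). The removal of one observation in (7) follows the pattern of proofs that privacy implies generalization (Bassily et al., 2016). Lemma 1 is a variance-sensitive combination of these two ideas.

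### 3.2 General loss function

A supremum norm is of little use for losses such as the indicator loss. For general losses we therefore use a different selector. It asks nothing of the fits, and depends only on the concentration of two real-valued statistics.

**Deletion paths.** Let $h=\lceil m/2\rceil$. For each $k$, start from $T_{k,0}=[n]$. For $j=1,\dots,h$, obtain $T_{k,j}$ from $T=T_{k,j-1}$ by deleting one index at random, choosing $i\in T$ with probability

$$
\frac{2-L_{k,T\setminus\{i\}}(X_i)}{|T|\,\big(2-\hat\theta_k(T)\big)}. \tag{8}
$$

Well-predicted observations are thus deleted preferentially. A risk estimate that is low by accident does not survive such deletions for long.

**Criterion.** Let $\mathcal T=\{1,2,4,\dots\}\cap[1,h]$. Define

$$
U_k(0)=\hat\theta_k+\sqrt{\frac{\ell}{2m}},\qquad
U_k(\tau)=\max_{0\le j<\tau}\hat\theta_k(T_{k,j})+\frac{2\big(\ell+\log(m/\tau)\big)}\tau\quad(\tau\in\mathcal T).
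$$

Let $(\hat k,\hat\tau)$ minimize $U_k(\tau)$, with minimum $\hat U$.

**Selected estimator.** Return $\psi_{\hat k,S}$ for a random training set $S$. If $\hat\tau=0$, draw $S$ uniformly from the $s$-subsets of $[n]$. Otherwise draw $j$ uniformly from $[\hat\tau]$, and then $S$ uniformly from the $s$-subsets of $T_{\hat k,j}$. As in the definition of $\tilde\theta_k$, we average the risk over this final draw. The result is $\tilde R=R_{\hat k}(\hat\tau)$, where

$$
R_k(0)=\tilde\theta_k,\qquad R_k(\tau)=\frac1\tau\sum_{j=1}^\tau\tilde\theta_k(T_{k,j}).
$$

For a convex loss, the corresponding average of fits has risk at most $\tilde R$.

**Accuracy of a candidate.** Let $\eta_k$ be the smallest $\eta\ge0$ such that, for all integers $N\in(n-m/2,n]$,

$$
\Pr\big(\hat\theta_k([N])>r_k+\eta\ \text{ or }\ \tilde\theta_k([N])<r_k-\eta\big)\le e^{-2q}. \tag{9}
$$

This number depends on $P$, and the selector does not use it.

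**Theorem 2.** *Let $\tilde R$ and $\hat U$ be as above.*

**Assumptions.** *Suppose that $0\le L\le1$.*

**Finite sample result.** *With probability at least $1-\beta$ over the sample and the paths,*

$$
\tilde R\le\hat U\le\min\left\{\min_k\tilde\theta_k+\sqrt{\frac{2\ell}m},\ \ \min_k\big(r_k+9\eta_k\big)+\frac{14\ell}m\right\}. \tag{10}
$$

**Asymptotic result.** *Let $\beta=1/n$ and let $k^*$ minimize $r_k$. If $\eta_{k^*}+\log(Kn)/m=o(r_{k^*}-\theta)$, then $\limsup E[\tilde R-\theta]/(r_{k^*}-\theta)\le1$.*

One identity gives both the validity of the criterion for erratic candidates and its tightness for accurate ones. Drop the index $k$ and put

$$
\Lambda_\tau=\prod_{j=1}^\tau\frac{2-\hat\theta(T_{j-1})}{2-\tilde\theta(T_j)},\qquad\Lambda_0=1 .
$$

**Lemma 2.** *Let $0\le\tau\le h$, and let $f(T)$ be a non-negative symmetric function of $(X_i)_{i\in T}$, for $|T|=n-\tau$. Then*

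$$
E\big[\Lambda_\tau f(T_\tau)\big]=E\,f([n-\tau]).
$$

**Proof of Lemma 2.** Sum over the possible sequences $(i_1,\dots,i_\tau)$ of deleted indices, with the probabilities (8). The factors $2-\hat\theta(T_{j-1})$ cancel. What remains is the uniform average, over these non-random sequences, of

$$
E\left[f(T_\tau)\prod_{j=1}^\tau\frac{2-L_{T_j}(X_{i_j})}{2-PL_{T_j}}\right],\qquad T_j=[n]\setminus\{i_1,\dots,i_j\}.
$$

The variable $X_{i_1}$ occurs only in the first factor of the product, which integrates to one. After that, $X_{i_2}$ occurs only in the second factor, and so on. Each expectation therefore equals $Ef([n-\tau])$. □

**Proof of Theorem 2.** We exclude four events, each of probability at most $\beta/4$.

*The case $\tau=0$.* Apply Jensen's inequality over splits, and then Hoeffding's lemma conditionally on the training set. For all real $y$,

$$
E\exp\big(y(\hat\theta_k-\tilde\theta_k)\big)\le\exp\big(y^2/(8m)\big).
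$$

Outside two events of probability at most $Ke^{-\ell}=\beta/4$ each, we thus have $|\hat\theta_k-\tilde\theta_k|\le\sqrt{\ell/(2m)}$ for all $k$. This gives

$$
R_k(0)\le U_k(0)\le\tilde\theta_k+\sqrt{2\ell/m}.
$$

*Validity for $\tau\in\mathcal T$.* Lemma 2 with $f=1$ gives $\Pr(\Lambda_\tau>e^\ell m/\tau)\le e^{-\ell}\tau/m$. The elements of $\mathcal T$ sum to at most $2h-1\le m$. So, outside a third event, $\log\Lambda_\tau\le\ell+\log(m/\tau)$ for all $k$ and all $\tau\in\mathcal T$.

Write $H=\max_{j<\tau}\hat\theta_k(T_{k,j})$ and $R=R_k(\tau)$. If $R>H$, the inequality of arithmetic and geometric means gives

$$
\log\Lambda_\tau\ge\tau\log\frac{2-H}{2-R}\ge\tau\,\frac{R-H}{2-H}\ge\frac{\tau(R-H)}2 .
$$

Hence $R_k(\tau)\le U_k(\tau)$ in all cases, and so $\tilde R\le\hat U$.

*Tightness.* Let $k$ be the non-random minimizer of $r_k+9\eta_k$, and write $\eta=\eta_k$. Let $\tau$ be the largest element of $\mathcal T$ with $2\eta\tau\le q$. It exists because $\eta\le1$ and $q>2$.

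Call $T$ *atypical* if $\hat\theta_k(T)>r_k+\eta$ or $\tilde\theta_k(T)<r_k-\eta$. Let $J$ be the first $j$ for which $T_j$ is atypical, with $J=\infty$ if there is none. If neither $T_{i-1}$ nor $T_i$ is atypical, then

$$
\frac{2-\tilde\theta(T_i)}{2-\hat\theta(T_{i-1})}=1+\frac{\hat\theta(T_{i-1})-\tilde\theta(T_i)}{2-\hat\theta(T_{i-1})}\le e^{2\eta}.
$$

This ratio is always at most $2$. Hence $\Lambda_j\ge e^{-2\eta j}/2$ on $\{J=j\}$. For $j<\tau$ we have $n-j>n-m/2$, so Lemma 2 and (9) give

$$
\Pr(J=j)\le2e^{2\eta j}E\big[\Lambda_j\,\mathrm I(T_j\text{ atypical})\big]\le2e^{q}e^{-2q}.
$$

Thus $\Pr(J<\tau)\le2me^{-q}\le\beta/4$. Outside this fourth event,

$$
\hat U\le U_k(\tau)\le r_k+\eta+\frac{2(\ell+\log(m/\tau))}\tau .
$$

If $\tau=\max\mathcal T$, then $\tau>m/4$. The last term is then at most $8(\ell+\log4)/m\le14\ell/m$, since $\ell\ge\log8$. Otherwise $4\eta\tau>q$, and the last term is at most $2q/\tau<8\eta$. This proves (10). The asymptotic result follows by taking expectations. □

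The next corollary bounds $\eta_k$ under a distribution-dependent stability condition.

**Corollary 1.** *Let $\gamma_k$ be the $L^q$ norm of $L(X_0,\psi_{k,S})-L(X_0,\psi_{k,S'})$, where $X_0\sim P$ is independent of the training sets, and $S'$ is obtained from $S$ by replacing one observation with an independent copy. Then, with probability at least $1-\beta$,*

$$
\tilde R\le\min_k\left\{r_k+189\,(1+n\gamma_k)\sqrt{\frac qn}\right\}+\frac{14\ell}m .
$$

**Proof of Corollary 1.** Let $N\in(n-m/2,n]$. By the inequalities of Minkowski and Jensen, resampling one observation changes $\hat\theta_k([N])$ and $\tilde\theta_k([N])$ by at most $1/N+\gamma_k$ in $L^q$. The increments of their Doob martingales obey the same bound.

For $q\ge2$, martingale differences $\Delta_i$ satisfy $\|\sum\Delta_i\|_q^2\le(q-1)\sum\|\Delta_i\|_q^2$ (Rio, 2009). Since $N\ge n/2$, both statistics are within $(1+n\gamma_k)\sqrt{2q/n}$ of $r_k$ in $L^q$. Markov's inequality at $2e^2$ times this distance gives $\eta_k\le21(1+n\gamma_k)\sqrt{q/n}$. Now apply Theorem 2. □

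Suppose that the best candidate has $\gamma_k=O(1/n)$. Then the remainder is of order $\sqrt{q/n}$ for every $m\ge\sqrt{n\ell}$. At the lower end of this range, the known remainder is $(\ell/n)^{1/4}$.

**Previous results for general loss functions.** Mhammedi et al. (2019) and Wu et al. (2024) give assumption-free risk bounds that are small when the losses of a fit are close to those of fits on smaller samples. Theorem 2 needs no such closeness and uses a single training size. Lemma 2 is of the same type as the identities of Jarzynski (1997) and Neal (2001). Its linear factors are those of testing by betting (Waudby-Smith and Ramdas, 2024). Returning a random member of a nested sequence of fits goes back to progressive validation (Blum et al., 1999).

### 3.3 Lower bounds

In this section $X=(W,Y)$ with $Y\in[0,1]$. The loss is either the quadratic loss or the indicator loss $\mathrm I\{\psi(W)\ne\mathrm I(Y>1/2)\}$, for $\{0,1\}$-valued $\psi$. We first show that the ordinary selector has to be modified. The example is a blockwise form of a parity construction of Kearns and Ron (1999). Lower bounds for the cross-validated risk estimator itself are given by Nachum et al. (2026).

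**Proposition 1.** *There is a constant $c>0$ with the following property. For all $1\le m<n$, there are a distribution $P$ and two candidates, the first of which always returns $\psi_0$, such that the following holds for every data-independent split distribution with validation size $m$. With probability at least $c$, ordinary cross-validation selects a candidate with excess risk at least $c/m$ for the quadratic loss, or $c/\sqrt m$ for the indicator loss.*

**Proof of Proposition 1.** Let $W=(C,V)$, with $C$ uniform on $[m]$ and $V$ an independent fair sign. Let $\xi$ be an independent sign with mean $a\in(0,1)$. Put $\sigma=V\xi$ and $Y=(1+\sigma)/2$. Then $C$, $\sigma$ and $\xi$ are independent.

The first candidate uses the sign $V$. The second uses the sign $\chi_S(C)$, the product of the $\sigma_j$ over training observations with $C_j=C$. A sign $z$ is reported as $(1+az)/2$ for the quadratic loss and as $(1+z)/2$ for the indicator loss. The second candidate has excess risk $a^2/2$ or $a/2$, respectively. For both losses it is selected when $Z_1-Z_2>a$, where

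$$
Z_1=E_S\frac1m\sum_{i\notin S}\sigma_i\chi_S(C_i),\qquad Z_2=E_S\frac1m\sum_{i\notin S}(\xi_i-a),
$$

and $E_S$ averages over splits. These two variables are independent and centered.

Given $C_1,\dots,C_n$, let $\pi_j$ be the probability that the validation set contains exactly one index of the block $\{i:C_i=j\}$. In the Walsh expansion of $Z_1$ in the signs $\sigma_i$, the product over a non-empty block $j$ has coefficient $\pi_j/m$. Since $E\pi_j=(1-1/m)^{m-1}\ge1/e$, Parseval's identity gives $EZ_1^2\ge1/(e^2m)$.

Thus $Z=\sqrt m(Z_1-Z_2)$ has variance at least $e^{-2}$. By Jensen's inequality over splits and Hoeffding's lemma, its fourth moment is bounded by an absolute constant. Hölder's inequality then bounds $EZ_+=E|Z|/2$ from below. The Paley–Zygmund inequality gives $\Pr(Z>c')\ge c'$ for an absolute $c'\in(0,1)$. Take $a=c'/\sqrt m$. □

The squared remainders, in contrast, are necessary for every estimator. This includes estimators that aggregate the candidates or ignore them.

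**Theorem 3.** *Let $1\le m<n$, $K\ge2$, $\varepsilon>0$ and $a=\tanh(\log K/(2m))$. For each of the two losses there are $K$ candidates with the following property. For every possibly randomized estimator $\psi_n$ based on $X_1,\dots,X_n$, there are a distribution $P$, an index $k$, and a non-random $\psi^*$ with excess risk at most $\varepsilon$, such that:*

*(a) with probability at least $1-\varepsilon$, $\psi_{k,S}=\psi^*$ for every training set $S$;*

*(b) with probability at least $1/5$, the excess risk of $\psi_n$ is at least $a^2/10$ for the quadratic loss, or $a/5$ for the indicator loss.*

The proof uses two standard devices. Secret sharing (Benaloh and Leichter, 1990) ensures that the sample reveals only the fits on its own subsets. An exponential race (see Li and El Gamal, 2018) produces overfitted candidates that do not change across these subsets.

**Proof of Theorem 3.** *Construction.* Let $d$ be a large integer and $\mathcal G=\{-1,1\}^d$. We choose $P$ at random. Draw, independently, $k^*$ uniformly from $[K]$, $g$ uniformly from $\mathcal G$, and standard exponential variables $E_{k,f}$ for $k\in[K]$ and $f\in\mathcal G$. For each $s$-subset $A$ of $[d]\times\{-1,1\}$, put $F_{k^*}(A)=g$ and

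$$
F_k(A)=\operatorname*{argmin}_{f\in\mathcal G}\ \frac{E_{k,f}}{\prod_{(w,\sigma)\in A}(1+a\sigma f(w))},\qquad k\ne k^*.
$$

Independently for each $A$, draw *shares* $u_{A,z}\in\mathcal G^K$, $z\in A$, uniformly subject to their coordinatewise product being $(F_1(A),\dots,F_K(A))$.

Under $P$, let $W$ be uniform on $[d]$, let $\sigma$ be a sign with conditional mean $ag(W)$, and put $Z=(W,\sigma)$. Let $Y\in[0,1]$ lie within $\varepsilon'=\min(\varepsilon,a/100)$ of $(1+\sigma)/2$ and record the finite list $(u_{A,Z})_{A\ni Z}$ through a fixed injective code.

The candidates do not depend on these draws. If the training values of $Z$ form an $s$-set $A$, candidate $k$ multiplies the shares to recover $F_k(A)$. It returns $(1+aF_k(A))/2$ for the quadratic loss and $(1+F_k(A))/2$ for the indicator loss. Otherwise it returns $0$.

Let $\psi^*$ be the function reported for $g$. It is the Bayes classifier, or is uniformly within $\varepsilon'$ of the regression function. The $W_i$ are distinct with probability at least $1-n^2/d$. So (a) holds with $k=k^*$ when $d$ is large.

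*Indistinguishable candidates.* Condition on $Z_1,\dots,Z_n$, with distinct $W_i$. Then $g$ has law

$$
\pi(f)\propto\prod_{i=1}^n\big(1+a\sigma_if(W_i)\big).
$$

For $k\ne k^*$ and $f\in\mathcal G$, consider the event that $E_{k,f'}/\pi(f')>KE_{k,f}/\pi(f)$ for all $f'\ne f$. These events are disjoint in $f$ and have probability

$$
\frac{\pi(f)}{\pi(f)+K(1-\pi(f))}\ge\frac{\pi(f)}K .
$$

Thin each of them independently to probability exactly $\pi(f)/K$. When the thinned event occurs, call $k$ a *decoy* and put $g_k=f$.

Deleting $m$ observations changes the ratio of two scores by a factor of at most $((1+a)/(1-a))^m=K$. A decoy therefore has $F_k(A)=g_k$ for every $s$-subset $A$ of the sample.

Let $\mathcal J$ consist of $k^*$ and the decoys, and put $g_{k^*}=g$. Let $\mathcal V$ record $\mathcal J$ and all values $F_k(A)$ on subsets of the sample. Given $k^*$, the records for different $k$ are independent. The indices in $\mathcal J$ contribute $K^{1-|\mathcal J|}\prod_{k\in\mathcal J}\pi(g_k)$ to the likelihood of $\mathcal V$, whichever of them is $k^*$. Hence $k^*$ is uniform on $\mathcal J$ given $\mathcal V$.

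The observed shares add no information about $k^*$. If $A$ is contained in the sample, the law of its shares is determined by $\mathcal V$. Otherwise only a proper subset of its shares is seen, and these are independent and uniform. So $k^*$ remains uniform on $\mathcal J$ given $\mathcal V$ and $\psi_n$.

*Risk.* We have $\Pr(|\mathcal J|\ge2)=1-(1-1/K)^{K-1}\ge1/2$. Off the sample, the functions $g_k$, $k\in\mathcal J$, consist of independent fair signs. With probability tending to one as $d\to\infty$, any two of them differ on at least $0.45d$ points.

On that event, a classifier can be at normalized Hamming distance less than $0.225$ from at most one of the functions $(1+g_k)/2$. Similarly, a regression estimate can be at $L^2$ distance less than $a\sqrt{0.45}/2$ from at most one of the functions $(1+ag_k)/2$. Hence, with probability at least $1/4-o(1)$, the excess risk of $\psi_n$ is at least $0.225a\ge a/5$, or at least $(a\sqrt{0.45}/2-\varepsilon')^2\ge a^2/10$, respectively.

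This probability is averaged over the random $P$, and the $o(1)$ term does not depend on $\psi_n$. For large $d$, some realization of $P$ therefore satisfies (b). □

In this example $\omega_k(m)=0$ with probability at least $1-\varepsilon$. For small $\varepsilon$, Hoeffding's inequality also gives $\eta_k=O(\sqrt{q/n})$. Since $a\asymp\min(1,\log K/m)$, the term $\ell/m$ in (10) has optimal order for fixed $\beta<1/5$. So does the term $(t/m)^2$ in (1) when $K\ge n^c$. Terms of order $\log K/n$ and $\sqrt{\log K/n}$ are already needed for $K$ non-random candidates (Devroye et al., 1996; Audibert, 2009).

## 4 Results for performance assessment

### 4.1 Risk confidence bounds

The first inequality in (10) makes $\hat U$ an upper confidence bound for the risk $\tilde R$ of the selected estimator. It is valid after selection, at every sample size, and for arbitrary candidates. If some candidate has $\eta_k=O(\sqrt{q/n})$ and $m\ge\sqrt{n\ell}$, then $\hat U\le r_k+O(\sqrt{q/n})$. The root-$n$ intervals of Dudoit and van der Laan are two-sided, but they are asymptotic and require the loss of the estimator to converge to that of $\psi_0$.

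### 4.2 Impact of validation set proportion

Confidence bounds for different $m$ can be compared directly, so the data can choose $m$. Suppose that the candidates are defined for all training sizes, with expected risks $r_k(s)$.

**Corollary 2.** *Run the procedure of Section 3.2 for every $m\in[n-1]$, with $\beta=n^{-2}$, and keep the output with the smallest $\hat U$. Suppose that $\ell\le n/4$. Suppose also that, for $m=\lceil\sqrt{n\ell}\rceil$ and some $c_0\ge0$, a candidate $k$ satisfies $\gamma_k\le c_0/n$ and $r_k(n-m)\le r_k(n)+c_0m/n$. Then, for an absolute constant $C$,*

$$
E\tilde R\le r_k(n)+C(1+c_0)\sqrt{\frac{\log(Kn)}n}.
$$

**Proof of Corollary 2.** With probability at least $1-1/n$, (10) holds for every $m$. The selected risk is then at most the value of $\hat U$ at the stated $m$. Insert the bound on $\eta_k$ from the proof of Corollary 1, and use $q\le2\ell$. □

The benchmark here is trained on the entire learning set. Under the same conditions the known inequality gives a remainder of order $m/n+\sqrt{\log K/m}$, whose smallest order is $(\log K/n)^{1/3}$.

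## 5 Discussion

Theorems 1 and 2 strengthen the two oracle inequalities of Dudoit and van der Laan without adding assumptions. The remainder is governed by the behavior of the benchmark candidate, and arbitrary competitors cost only the square of the usual term. Theorem 3 shows that this cost cannot be avoided. In particular, a bounded number of held-out observations does not suffice, even when one candidate is perfect.

The results have three limitations. First, if the best candidate is itself erratic, they give the known orders and no more. Second, for subpolynomial $K$, the upper bounds in Theorem 1 and the corollaries contain a logarithm of $n$ or $m$ that is absent from the lower bounds. Third, the selectors as stated use all training sets of size $s$, so they are statistical constructions and not efficient algorithms.

The spread in Theorem 1 is also a much more demanding quantity than the accuracy in Theorem 2. We do not know whether the remainder $(\log K/m)^2$ can be attained for the quadratic loss under a concentration condition like (9) alone.
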